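\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}\quad}{\hfill$\square$\vskip 12pt}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MA}{\textsc{MaxAgree}}
\newcommand{\MD}{\textsc{MinDisagree}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Note on the Weights for Which Correlation Clustering Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In correlation clustering, a graph with positive and negative edge weights is to be partitioned so as to maximize the weight of agreements (\MA) or minimize the weight of disagreements (\MD). Tan showed by a randomized reduction that neither problem becomes easier to approximate when the weights of an $n$-vertex graph are restricted to $\{-\alpha,0,\beta\}$, provided $1\le\alpha,\beta=O(n^{1/2-\delta})$. We find the optimal exponents, and our reductions are deterministic. For \MA\ it suffices that $\max(\alpha/\beta,\beta/\alpha)=O(n^{1-\delta})$. For \MD\ it suffices that $\beta/\alpha=O(n^{2-\delta})$, however large $\alpha$ is. Unless $\mathcal{NP}$ has subexponential algorithms, every constant hardness factor persists up to the ratios $n/(\log n)^{\omega(1)}$ and $n^2/(\log n)^{\omega(1)}$, respectively.

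A polylogarithmic loss is necessary in both bounds. \MD\ has a randomized approximation scheme when $\beta/\alpha\ge n^2/(\log n)^{1/6}$. When $\alpha/\beta\ge n/\log n$, \MA\ can be approximated within a factor that is Unique Games hard for unrestricted weights. We also show that \MA\ has an approximation scheme when the ratio of the larger weight to the smaller is $\omega(n)$, and has none when it is $O(n)$ unless $\mathcal{P=NP}$.\footnote{Approximation factors are at least 1 for both problems. Logarithms are to base 2.}
\end{abstract}

\section{Introduction}

The correlation clustering problem of Bansal, Blum and Chawla \cite{BBC} asks for a partition that fits a collection of pairwise judgements. A positive edge says that its ends belong together, a negative edge says that they belong apart, and the absolute value of the weight measures confidence. \MA\ maximizes the weight of the judgements that are respected, and \MD\ minimizes the weight of the others. We work with general graphs, in which a pair may carry no judgement.

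For \MD, factor $O(\log n)$ is achievable \cite{CGW,DEFI}, and the problem is APX-hard \cite{CGW}. For \MA, Charikar, Guruswami and Wirth \cite{CGW} obtained factor $1/0.7664$ and proved that $80/79-\epsilon$ is $\mathcal{NP}$-hard. Swamy \cite{Swamy} reached $1/0.7666$. Garc\'ia-Soriano and Miyauchi \cite{GM} recently reached $1/0.7818$ and showed that $1/0.802-\epsilon$ is hard under the Unique Games Conjecture (UGC). A proof of that conjecture has been announced \cite{UG}; we keep it as an explicit hypothesis where we need it.

These lower bounds for \MA\ are proved with freely chosen weights. Tan \cite{Tan} studied when such bounds survive if the weights must come from a prescribed set, and proved Theorem \ref{tan} below. We know of no later extension of its range. For constraint satisfaction problems, reductions to \emph{unit} weights were given by Crescenzi, Silvestri and Trevisan \cite{CST}; see also \cite{Sta}. Related reductions for complete graphs appear in \cite{CMSY} and \cite[Section 8]{CX}.

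In this paper we determine how far Theorem \ref{tan} extends. The answer depends on the ratio of the two weights, and it is different for the two problems.

\begin{center}\small
\begin{tabular}{l|c|c}
 & \MA & \MD\\
 & $\Gamma=\max(\alpha/\beta,\beta/\alpha)$ & \\ \hline
randomized reduction \cite{Tan} & $\Gamma\le n^{1/2-\delta}$ & $\alpha/\beta,\ \beta/\alpha\le n^{1/2-\delta}$\\ \hline
deterministic reduction & $\Gamma\le n^{1-\delta}$ & $\beta/\alpha\le n^{2-\delta}$\\
subexponential reduction & $\Gamma\le n/(\log n)^{\omega(1)}$ & $\beta/\alpha\le n^2/(\log n)^{\omega(1)}$\\
strictly easier (UGC) & $\alpha/\beta\ge n/\log n$ & \\
approximation scheme & $\Gamma=\omega(n)$ & $\beta/\alpha\ge n^2/(\log n)^{1/6}$
\end{tabular}
\end{center}

The last four rows are Theorems \ref{main} and \ref{limits}. The most delicate entry is the one at $n/\log n$. There the problem still has no approximation scheme, and we have to beat the hardness factor of unrestricted \MA\ without knowing its value. We do not improve the numerical hardness factor for unrestricted weights. Our reductions carry every such factor, present or future, to the ranges in the table. The result that we strengthen is the following.

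\begin{theorem}\label{tan} {\bf (\cite{Tan})}
Let $\alpha,\beta\ge1$, $\alpha+\beta=O(n^{1/2-\delta})$ and $\lambda=O(\log n)$. A polynomial time $\lambda$-approximation for \MA\ (resp.\ \MD) with weights in $\{-\alpha,0,\beta\}$ gives, for each $\epsilon>0$, a randomized polynomial time $(\lambda+\epsilon)$-approximation for unrestricted weights.
\end{theorem}

\section{Definitions and Notations}

An instance is a simple graph $G=(V,E)$ with $n$ vertices, at least one edge, and nonzero rational weights $w_e$ written in binary. Put $W=\sum_e|w_e|$. A clustering $C$ \emph{satisfies} the positive edges inside its clusters and the negative edges between them, and it \emph{violates} the other edges. The total absolute weights of these two sets are $\agr(C)$ and $\dis(C)$. We write $\OPT$ for the optimum of the problem under discussion. Either the single cluster or the partition into singletons has $\agr\ge W/2$.

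\begin{definition} {\rm (Weight sets)}
A weight set $\cS$ assigns to each $n$ a set $\cS_n$ of rationals containing $0$, the weight of a non-edge. In $\cS$-\MA\ and $\cS$-\MD, an instance with $n$ vertices takes its weights from $\cS_n$. Throughout, $\alpha(n)$ and $\beta(n)$ are positive rationals computable in time polynomial in $n$, and $\Gamma=\max(\alpha/\beta,\beta/\alpha)$.
\end{definition}

Our reduction for \MA\ replaces each vertex by many copies, as the $N$-fold roll of \cite{Tan} does. In the spirit of \cite{CST}, explicit expanders take the place of random rounding. We need a sparse expander for the heavier sign and a dense one for the lighter sign, on the same set of copies.

\begin{definition}\label{lift} {\rm (Lift)}
Let $G$ have $W=1$, let $N$ be an integer and let $p$ be a prime. Evaluate $\alpha,\beta,\Gamma$ at $N$, and let $r\ge2$ be the integer with $p^{r-5/2}\le\Gamma<p^{r-3/2}$. If $\beta\ge\alpha$, call the positive edges heavy and the negative edges light; otherwise reverse these names. Put
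$$g_{\rm heavy}=\max(\alpha,\beta),\qquad g_{\rm light}=p^{r-2}\min(\alpha,\beta),\qquad g=\min(g_{\rm heavy},g_{\rm light}).$$
Let $g_e$ be the value for the type of $e$, so that $g\le g_e\le g\sqrt p$. Let $X_e\subseteq\F_p$ consist of the first $k_e=\lfloor p|w_e|g/g_e\rfloor$ residues, and define $D_e\subseteq\F_p^r$ by
$$D_e=\begin{cases}
\{(y,xy,\dots,x^{r-1}y): x\in X_e,\ y\ne0\} & (e\mbox{ heavy}),\\
\{(y,xy,z): x\in X_e,\ y\ne0,\ z\in\F_p^{r-2}\} & (e\mbox{ light}).
\end{cases}$$
The lift $H$ has vertex set $V\times\F_p^r$. For each edge $e=uv$, oriented arbitrarily, join $(u,a)$ to $(v,a+d)$ for all $a\in\F_p^r$ and $d\in D_e$. These edges have weight $\beta$ if $w_e>0$ and $-\alpha$ if $w_e<0$.
\end{definition}

The remaining two definitions are used only for the algorithm at ratio $n/\log n$.

\begin{definition} {\rm (Relaxation)}
Given unit vectors $(z_v)_{v\in V}$, put $\rho_e=\ip{z_u}{z_v}$ for $e=uv$. Put $y_e=\rho_e$ if $e$ is positive and $y_e=1-\rho_e$ if $e$ is negative. Let $\sdp(G)$ be the maximum of $\sum_e|w_e|y_e$ subject to $\rho_e\ge0$ for all edges $e$. Let $\theta=\inf_G\OPT(G)/\sdp(G)$, where $\OPT$ refers to \MA.
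\end{definition}

Clearly $\theta\ge1/2$. The triangle with weights $1,1,-1$ gives $\theta\le2/(1+\sqrt2)<0.829$ \cite{CGW}: take orthogonal vectors at the ends of the negative edge and their bisector at the third vertex.

\begin{definition} {\rm (Profile)}
Partition $\mathbb{R}^d$ into finitely many parts, each a Boolean combination of rational halfspaces. For $\rho\in[0,1]$, let $\Phi(\rho)$ be the probability that two $\rho$-correlated standard Gaussian vectors lie in the same part. A profile is a finite convex combination of such functions, with $d$ arbitrary.
\end{definition}

Expanding the indicators of the parts in Hermite polynomials gives $\Phi(\rho)=\sum_{j\ge0}\phi_j\rho^j$ with $\phi_j\ge0$ and $\sum_j\phi_j=1$. So profiles are nondecreasing and convex. A profile also describes a rounding: choose one of its partitions with the given probabilities, map the $z_v$ to $\mathbb{R}^d$ by a standard Gaussian matrix, and cluster by parts. The ends of $e$ then stay together with probability $\Phi(\rho_e)$. As usual, we neglect the arbitrarily small numerical errors in sampling Gaussians and solving convex programs.

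\section{Main Theorems}

\subsection{The reductions}

A clustering $C$ of the lift gives a random clustering $\tilde C$ of $G$: choose one copy of each vertex, uniformly and independently, and restrict $C$ to the chosen copies.

\begin{lemma}\label{mix}
Let $M=p^r$ and $L=p(p-1)g$. Every clustering $C$ of $H$ satisfies
$$\left|\frac{\agr_H(C)}{LM}-\mathbb{E}\,\agr_G(\tilde C)\right|\le\frac{2rn^2}{\sqrt p}.$$
\end{lemma}

\begin{proof}
Fix $e=uv$, and let $B$ be the $M\times M$ matrix of absolute weights between the copies of $u$ and those of $v$. The characters of $\F_p^r$, indexed by $c\in\F_p^r$, form an orthogonal eigenbasis of $B$. We estimate the eigenvalues by counting roots, as for the small-bias spaces of \cite{AGHP}. If $e$ is heavy, summing over $y\ne0$ shows that the eigenvalue at $c$ is
$$g_e\bigl(p\cdot|\{x\in X_e: c_1+c_2x+\dots+c_rx^{r-1}=0\}|-k_e\bigr).$$
If $e$ is light, the same formula holds when $c_3=\dots=c_r=0$, and the eigenvalue is zero otherwise. For $c\ne0$ the absolute value is at most $rpg_e$. For $c=0$ the eigenvalue is $g_ek_e(p-1)$, which is within $pg_e$ of $L|w_e|$. With $J$ the all-ones matrix, the matrix $B'=B-L|w_e|J/M$ therefore has operator norm
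$$\|B'\|\le rpg_e\le 2rL/\sqrt p.$$

Let $A_i$ and $A'_i$ be the sets of copies of $u$ and of $v$ in the $i$th cluster. The weight of $B$ inside clusters differs from $LM|w_e|\Pr[\tilde C\mbox{ keeps $u,v$ together}]$ by
$$\Bigl|\sum_i{\bf 1}_{A_i}^{T}B'{\bf 1}_{A'_i}\Bigr|\le\|B'\|\sum_i\sqrt{|A_i||A'_i|}\le\|B'\|M.$$
Likewise the total weight of $B$ is within $\|B'\|M$ of $LM|w_e|$. Whatever the sign of $e$, its satisfied weight is thus estimated within $4rLM/\sqrt p$. Sum over the at most $n^2/2$ edges.
\end{proof}

In the next two lemmas $0<\epsilon\le1$ is rational, $N\ge2$, and $c_0$ is a large absolute constant. We say that $G$ \emph{reduces to size $N$} if, deterministically and in time polynomial in $N$ and the input length, we can do two things. First, we can build an instance with exactly $N$ vertices and weights in $\{-\alpha(N),0,\beta(N)\}$. Second, for every $\lambda\ge1$, we can turn any $\lambda$-approximate solution of it into a $(\lambda+\epsilon)$-approximate solution of $G$. A construction with fewer than $N$ vertices is always padded with isolated vertices.

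\begin{lemma}\label{redmax}
For \MA, $G$ reduces to size $N$ if $N/\Gamma(N)\ge c_0(n\log N/\epsilon)^{11}$.
\end{lemma}

\begin{proof}
Scale so that $W=1$. Put $R=3+\lceil\log N\rceil$, and choose a prime $p$ between $\lceil48Rn^2/\epsilon\rceil^2$ and twice that number. Since $\Gamma\le N$, we have $r\le R$, and the error in Lemma \ref{mix} is at most $\eta=\epsilon/24$. The lift has $np^r\le n\Gamma p^{5/2}\le N$ vertices.

Copying an optimal clustering of $G$ shows that $\OPT(H)\ge LM(\OPT(G)-\eta)$. Given a $\lambda$-approximation $C$ for $H$, choose the copies that define $\tilde C$ by the method of conditional expectations. As $\OPT(G)\ge1/2$, the resulting value is at least
$$\frac{\OPT(G)-\eta}{\lambda}-\eta\ge\Bigl(\frac1\lambda-\frac\epsilon6\Bigr)\OPT(G).$$
For $\lambda\le2$ this is at least $\OPT(G)/(\lambda+\epsilon)$. To cover $\lambda>2$, return the best of this clustering and the two trivial ones.
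\end{proof}

An additive error proportional to $W$ is too large for \MD. We use gadgets instead, extending the familiar replacement of a weighted edge by parallel paths (see \cite{DEFI}).

\begin{lemma}\label{redmin}
For \MD, $G$ reduces to size $N$ if
$$N\ge c_0\,\frac{n^8}{\epsilon}\Bigl(1+\sqrt{\beta(N)/\alpha(N)}\Bigr).$$
\end{lemma}

\begin{proof}
We first make the weights small integers. Let $m=|E|$. Let $b$ be the least element of $\{0\}\cup\{|w_e|:e\in E\}$ for which some clustering $C_0$ satisfies all edges with $|w_e|>b$. Each candidate is tested by taking the components of the positive edges with $w_e>b$. If $b=0$, then $C_0$ is optimal. Otherwise $b\le\OPT\le\dis(C_0)\le mb$.

Put $h=\epsilon b/m^2$. Let $G'$ have the signs of $G$ and absolute weights $q_e=\lceil\min(|w_e|,mb)/h\rceil\le\lceil m^3/\epsilon\rceil$. For every clustering $C$,
$$\min\{\dis_G(C),\dis_G(C_0)\}\le h\,\dis_{G'}(C).$$
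Indeed, the second term obeys this bound if $C$ violates an edge with $|w_e|>mb$, and the first term does otherwise. Also $h\,\OPT(G')\le\OPT(G)+mh\le(1+\epsilon/m)\OPT(G)$. If $C$ is a $\lambda$-approximation for $G'$, the better of $C$ and $C_0$ therefore has factor at most $\min\{m,\lambda(1+\epsilon/m)\}\le\lambda+\epsilon$ for $G$.

Next let $t=\lceil\sqrt{\beta/\alpha}\,\rceil$, and replace each edge $e=uv$ of $G'$ by $q_e$ gadgets, each with its own new vertices. A positive gadget is a path $u,x,v$ with both weights $\beta$. A negative gadget has a new vertex $x$ and two new sets $A,B$ of size $t$. Edges of weight $\beta$ join $u$ to $x$, $x$ to all of $A$, and $v$ to all of $B$. Edges of weight $-\alpha$ join all of $A$ to all of $B$.

Fix a clustering of $V$. If it satisfies $e$, each gadget of $e$ can be completed at no cost. If it violates $e$, the cheapest completion costs exactly $\beta$. This is clear for a path. In a negative gadget, either a positive edge is cut or all $t^2$ negative edges are violated, and $t^2\alpha\ge\beta$. Making $\{x\}\cup A$ a new cluster attains the bound.

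So the new optimum is $\beta\,\OPT(G')$, and a solution of cost $z$ restricts to a solution of $G'$ of cost at most $z/\beta$. The number of vertices is at most $n+m\lceil m^3/\epsilon\rceil(2t+1)\le N$.
\end{proof}

\subsection{Approximation schemes}

We now turn to the limits of these reductions. The first lemma allows any number of different weights.

\begin{lemma}\label{greedy}
Suppose that the absolute weights of any two edges of opposite signs differ by a factor of at least $\Gamma>1$. A clustering with $\dis\le2nW/\Gamma$ can be found in polynomial time.
\end{lemma}

\begin{proof}
For each non-isolated vertex $v$, let $e(v)$ be an incident edge of largest absolute weight. Form one cluster from the vertices with $e(v)$ positive, and make all other vertices singletons. A violated edge has an end $v$ at which $e(v)$ has the opposite sign, so its absolute weight is at most $|w_{e(v)}|/\Gamma$. Hence $\dis\le(n/\Gamma)\sum_v|w_{e(v)}|\le2nW/\Gamma$.
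\end{proof}

\begin{lemma}\label{apx}
If $\Gamma(n)\le Kn$ for a constant $K\ge1$, then $\{-\alpha,0,\beta\}$-\MA\ has no PTAS unless $\mathcal{P=NP}$.
\end{lemma}

\begin{proof}
For a simple graph with $m$ edges and three terminals, let $\mu$ be the least number of edges whose removal separates the terminals from one another. For some constant $\gamma>0$, it is $\mathcal{NP}$-hard to estimate $\mu$ within $\gamma m$. This is given by the reduction from \textsc{MaxCut} in \cite{DJPSY}, which uses one fixed gadget per edge. We may assume that no vertex is isolated and, by subdividing edges, that no two terminals are adjacent. We show that a PTAS would give such an estimate.

Let $N$ be a sufficiently large polynomial in $m$. If $\Gamma(N)\le\sqrt N$, give the edges weight 1 and add a triangle of weight $-m$ edges on the terminals. This instance has optimum $4m-\mu$, and Lemma \ref{redmax} applies to it.

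Otherwise take $q=\lfloor\Gamma/(300K^2m)\rfloor\ge1$ copies of the graph that share only the terminals, and give their edges weight $\beta$. If $\alpha=\Gamma\beta$, add a triangle of weight $-\alpha$ edges on the terminals. If $\beta=\Gamma\alpha$, attach $t=\lfloor\Gamma/(8K)\rfloor$ leaves to each terminal by edges of weight $\beta$, and join leaves of different terminals by edges of weight $-\alpha$. At most $N$ vertices are used.

If the terminals lie in different clusters, all added edges can be satisfied. If two terminals share a cluster, the added edges cost at least $\Gamma\beta$ in the first case. In the second case they cost at least $\min(\beta t/2,\alpha t^2/4)$, according to whether one of the two terminals is separated from half of its leaves. Both bounds are at least $\beta\Gamma/(300K^2)\ge qm\beta$. So the least disagreement is exactly $q\beta\mu$. Since $W\le qm\beta+3\Gamma\beta=O(K^2qm\beta)$, a $(1+\epsilon)$-approximation for \MA\ determines $\mu$ within $O(\epsilon K^2m)$.
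\end{proof}

For \MD\ we use Kleinberg's bound on the VC-dimension of small cuts \cite{Kle}, together with enumeration on a sample as in Feige and Mahdian \cite{FM}.

\begin{lemma}\label{easymin}
Let the weights lie in $\{-\alpha,0,\beta\}$ with $\beta/\alpha\ge n^2/K$, where $K$ is a positive integer. Then \MD\ can be solved exactly in time $n^{O(K)}$. For $0<\epsilon\le1$, it can be approximated within $1+\epsilon$, with probability at least $\frac12$, in time $2^{O((K/\epsilon)^6)}n^{O(1)}$.
\end{lemma}

\begin{proof}
Scale so that $\alpha=1$, and assume that there is a negative edge. Let $G^+$ be the graph of positive edges on $V$. For a set $F$ of positive edges, let $C_F$ be the partition into components of $G^+-F$, and let $f(F)$ count the negative edges violated by $C_F$. Then $\dis(C_F)\le\beta|F|+f(F)$. An optimal clustering costs at most $n^2/2$, so the set $F^*$ of positive edges it cuts has size at most $K$. As $C_{F^*}$ refines that clustering, $\beta|F^*|+f(F^*)\le\OPT$. Trying all $F$ with $|F|\le K$ proves the first claim.

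Call a set of vertices a \emph{piece} if it lies in one component of $G^+$ and at most $K$ positive edges leave it. Any $2K+2$ vertices of one component can be paired by edge-disjoint paths: take a pairing of least total length in a spanning tree. No piece contains exactly one end of each path. So the pieces have VC-dimension at most $2K+1$, and by Sauer's lemma they have at most $(t+1)^{2K+1}$ traces on any $t$ vertices. Each $C_F$ with $|F|\le K$ arises from the components of $G^+$ by splitting off at most $2K$ pieces. These clusterings thus give at most $(4s+1)^{6K^2}$ patterns of violations on any $2s$ negative edges.

Sample $s$ negative edges uniformly and independently, and let $\hat f(F)$ be the resulting unbiased estimate of $f(F)$. Apply the Vapnik--Chervonenkis inequality \cite{VC} with deviation $\epsilon/K$. Except with probability $4(4s+1)^{6K^2}e^{-s\epsilon^2/(8K^2)}$, every $F$ with $|F|\le K$ satisfies
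$$|\hat f(F)-f(F)|\le\frac\epsilon K\cdot\frac{n^2}2\le\frac{\epsilon\beta}2.$$
Some $s=O((K/\epsilon)^5)$ makes the exceptional probability at most $\frac12$.

For each partition of the ends of the sampled edges, find a smallest set $F$ of at most $K$ positive edges that disconnects different classes, if there is one. After contracting the classes, this is an edge multiway cut problem, solvable in time $2^{O(K)}n^{O(1)}$ \cite{Xiao}. Return $C_F$ for the set found that minimizes $\beta|F|+\hat f(F)$. The partition induced by $C_{F^*}$ yields a set with $|F|\le|F^*|$ and $\hat f(F)\le\hat f(F^*)$, so the output costs at most $\OPT+\epsilon\beta$. This suffices if $F^*\ne\emptyset$, since then $\OPT\ge\beta$. Otherwise $C_\emptyset$ is optimal, and we try it as well. There are at most $(2s)^{2s}$ partitions.
\end{proof}

\subsection{\MA\ at ratio $n/\log n$}

We show that factors below $1/\theta$ are hard for unrestricted weights, and then achieve such a factor when $\alpha/\beta\ge n/\log n$. The first step is proved in \cite{GM} for the relaxation with nonnegative inner products on all pairs. We include the short argument for our version.

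\begin{lemma}\label{ug}
Assuming the UGC, it is $\mathcal{NP}$-hard to approximate \MA\ within any constant factor less than $1/\theta$.
\end{lemma}

\begin{proof}
Consider the constraint satisfaction problem with predicates $=$ and $\ne$ on a fixed domain $[k]$, and instances of total weight 1. A solution of its basic SDP consists of a unit vector $b_0$, vectors $b_{v,i}$, and for each constraint a distribution on the labels of its two variables. The first and second moments of the label indicators must equal $\ip{b_{v,i}}{b_0}$ and $\ip{b_{u,i}}{b_{v,j}}$. The value is the expected satisfied weight. Raghavendra's theorem \cite{Rag} states that if one instance has SDP value at least $c$ and optimum at most $s$, then under the UGC it is $\mathcal{NP}$-hard, for every $\eta>0$, to distinguish optimum at least $c-\eta$ from optimum at most $s+\eta$.

Take $G$ with $W=1$ and $\OPT(G)/\sdp(G)$ close to $\theta$, and take optimal vectors $z_v$. With $b_0$ in a new orthogonal direction, put
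$$b_{v,i}=b_0/k+z_v\otimes({\bf e}_i-{\bf 1}/k)/\sqrt k.$$
These vectors match the distribution that gives the ends of $e$ a common uniform label with probability $\rho_e$, and independent uniform labels otherwise. So we may take $c=\sdp(G)-1/k$ and $s=\OPT(G)$.

In the hard instances, allowing more than $k$ clusters raises the optimum by at most $1/k$, because clusters can be given random labels in $[k]$. Deleting loops and combining parallel edges into their signed sum subtracts the same nonnegative amount from the value of every clustering, which only widens the multiplicative gap. Now take $k$ large and $\eta$ small.
\end{proof}

The next lemma is a minimax argument with a Gaussian instance, in the manner of \cite{FS,OW}. A Gaussian instance for \MA\ is also used in \cite{GM}.

\begin{lemma}\label{profile}
For every $0<a<\theta$ there is a profile with $\Phi(0)=1-a$ and $\Phi(\rho)\ge a\rho$ for all $\rho\in[0,1]$.
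\end{lemma}

\begin{proof}
We first show that, for $t\in[0,1]$ and $\rho\in(0,1)$,
\begin{equation}\label{dual}
\sup_\Phi\ \bigl[t\,\Phi(\rho)+(1-t)(1-\Phi(0))\bigr]\ \ge\ \theta\,(t\rho+1-t).
\end{equation}
Fix $0<\eta<\min(\rho,1-\rho)/6$ and a large $d$. Cut $\mathbb{R}^d$ by rational hyperplanes into cones whose traces on the unit sphere have diameter at most $\eta$, and choose a unit representative in each cone. The cones are the vertices of a graph. Two cones whose representatives have inner product within $3\eta$ of $\rho$ get a positive edge. Its weight is $t$ times the probability that a $\rho$-correlated Gaussian pair lands in these two cones. Two cones whose representatives have inner product within $3\eta$ of $0$ get a negative edge. Its absolute weight is $1-t$ times the corresponding probability for an independent pair.

The graph is simple by the choice of $\eta$. For large $d$, the law of large numbers shows that each kind of Gaussian pair misses the edges of its sign with probability at most $\eta$. Append a coordinate $\sqrt{3\eta}$ to each representative and normalize. This gives a feasible solution of value at least $t\rho+1-t-O(\eta)$. By the definition of $\theta$, which extends to real weights by continuity, some clustering earns at least $\theta$ times this value. That clustering is a partition of $\mathbb{R}^d$, and the bracket in (\ref{dual}) for its profile is at least what it earns. Letting $\eta\to0$ proves (\ref{dual}).

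Now fix a large integer $\ell$. Assign to each profile the vector with coordinates $1-\Phi(0)-\theta$ and $\Phi(j/\ell)-\theta j/\ell$ for $0<j<\ell$. These vectors form a convex set. By (\ref{dual}) and the convexity of each $\Phi$, every convex combination of the coordinates has nonnegative supremum on this set. By the separating hyperplane theorem, some profile has all coordinates at least $-1/\ell$. Monotonicity then gives $\Phi(\rho)\ge\theta\rho-2/\ell$ on $[0,1]$.

The constant 1 is a profile, and hence so is $\Psi=(1-2/\ell)\Phi+2/\ell$. For large $\ell$ it satisfies $\Psi(\rho)\ge a\rho$ and $\Psi(0)\le1-a$. Mixing in more of the constant 1 raises $\Psi(0)$ to exactly $1-a$.
\end{proof}

We do not know this profile, but we can locate edges on which its guarantee is not tight. Call a positive edge \emph{loose} if $\rho_e\le0.562$, and a negative edge \emph{loose} if $\rho_e\ge0.002$.

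\begin{lemma}\label{slack}
Let $\Phi$ be as in Lemma \ref{profile}, with $a\ge0.49$, and let $P_e$ be the probability that its rounding satisfies $e$. Then $P_e\ge ay_e$ for every edge. Moreover, $P_e-ay_e$ is at least $10^{-5}$ for a loose positive edge, and at least $10^{-5}y_e$ for a loose negative edge.
\end{lemma}

\begin{proof}
We use the rotation argument of Kindler and O'Donnell \cite{KO}. Let $\sigma=\cos(\pi/8)$, so that $\sigma^2>0.8535$. For independent Gaussian vectors $X,X'$, consider $X\cos(j\pi/8)+X'\sin(j\pi/8)$ for $j=0,\dots,4$. Consecutive vectors are $\sigma$-correlated, and the first and last are independent. The union bound gives $a=1-\Phi(0)\le4(1-\Phi(\sigma))$. Thus
\begin{equation}\label{rot}
\sum_{j\ge1}\phi_j=a,\qquad \sum_{j\ge1}\phi_j\sigma^j\le\tfrac34a.
\end{equation}

The number $\xi=0.565/\sigma$ lies in $[\frac12,\frac23]$, so $j\xi^{j-1}\le2\xi$ for all $j\ge1$. For $\rho\le0.565$ this gives $j\rho^{j-1}\le(1.13/\sigma^2)\sigma^j$, and (\ref{rot}) yields $\Phi'(\rho)\le0.993a$. The function $\Phi(\rho)-a\rho$ is nonnegative at $0.565$. It is therefore at least $0.003\cdot0.007a\ge10^{-5}$ for $\rho\le0.562$. This settles the positive edges.

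By (\ref{rot}), $\phi_1\le3a/(4\sigma)\le0.82a$. The claims for negative edges follow from
$$1-\Phi(\rho)-a(1-\rho)=\sum_{j\ge2}\phi_j(\rho-\rho^j)\ge0.18a\,\rho(1-\rho).$$
\end{proof}

\begin{lemma}\label{beat}
There is a randomized algorithm for $\{-\alpha,0,\beta\}$-\MA\ that runs in time $2^{O(n\beta/\alpha)}n^{O(1)}$ and, with probability at least $\frac12$, finds a clustering of value at least $(\theta+10^{-9})\OPT$.
\end{lemma}

\noindent{\bf Intuition Behind the Proof.} {\em Negative edges are heavy, so few vertices touch them in proportion to $W$. A small sample then tells us how the positive neighbours of those vertices are divided among the optimal clusters. We add this information to the relaxation. If loose edges contribute much, the profile already earns more than $\theta$. If they contribute little, the added information supports a different rounding that earns almost $5/6$, and $5/6>\theta$.}\vspace{0.5em}

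\begin{proof}
Scale so that $\beta=1$, and let $W^+$ be the number of positive edges. Put $a=\theta-10^{-10}$, $\eta=10^{-12}$ and $k=1/\eta$. Fix a profile $\Phi$ from Lemma \ref{profile}. It is a finite object that does not depend on the input, and we build it into the algorithm. Giving the optimal clusters random labels shows that some labelling $\chi:V\to[k]$ has value at least $\OPT-\eta W$. Fix such a $\chi$.

\emph{Sampling.} Let $T$ be the set of ends of negative edges, so $|T|\le2W/\alpha$. Each $u\in T$ is the centre of two \emph{bundles}: the inner bundle of its positive neighbours in $T$, and the outer bundle of its positive neighbours outside $T$. We write $u(B)$ for the centre of a bundle $B$. There are at most $4W/\alpha$ bundles, and their total size is at most $2W$. Put $m_B=\sum_{v\in B}{\bf e}_{\chi(v)}\in\mathbb{R}^k$.

We use the exhaustive sampling of Arora, Karger and Karpinski \cite{AKK}. Draw $s=\lceil128n/(\alpha\eta^2)\rceil$ independent uniform vertices $v_1,\dots,v_s$. For each of the at most $k^s$ labellings $\chi'$ of the sample, put
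$$\hat m_B=\frac ns\sum_{j:\,v_j\in B}{\bf e}_{\chi'(v_j)},$$
and carry out the steps below. We return the best clustering found. When $\chi'$ is the restriction of $\chi$, we have $\mathbb{E}\|\hat m_B-m_B\|^2\le n|B|/s$ in the Euclidean norm. By Cauchy--Schwarz,
$$\mathbb{E}\sum_B\|\hat m_B-m_B\|\le W\sqrt{8n/(\alpha s)}\le\eta W/4.$$
So this sum is at most $\eta W$ with probability at least $\frac34$. We assume this event and analyse this choice of $\chi'$.

\emph{The program.} The variables are unit vectors $z_v$ and probability vectors $x_v\in\mathbb{R}^k$. Maximize $Y=\sum_e|w_e|y_e$ subject to
\begin{equation}\label{local}
\max\{0,\ x_u(i)+x_v(i)-1\}\le\rho_{uv}\le\sum_j\min\{x_u(j),x_v(j)\}
\end{equation}
for all $uv\in E$ and $i\in[k]$, and subject to
$$\sum_B\Bigl\|\sum_{v\in B}x_v-\hat m_B\Bigr\|\le\eta W,\qquad
\sum_B\Bigl|\sum_{v\in B}\rho_{u(B)v}-\ip{x_{u(B)}}{\hat m_B}\Bigr|\le\eta W.$$
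This is a convex program in the $x_v$ and the Gram matrix of the $z_v$. We discard any $\chi'$ for which it is infeasible. In our case $z_v=x_v={\bf e}_{\chi(v)}$ is feasible, so $Y\ge\OPT-\eta W$. The last two constraints imply
\begin{equation}\label{cov}
\sum_B|d_B|\le2\eta W,\qquad\mbox{where } d_B=\sum_{v\in B}\bigl(\rho_{u(B)v}-\ip{x_{u(B)}}{x_v}\bigr).
\end{equation}

\emph{Three roundings.} The first rounding uses $\Phi$. Let $\Lambda$ be the number of loose positive edges plus the sum of $|w_e|y_e$ over the loose negative edges. By Lemma \ref{slack}, the expected value is
\begin{equation}\label{first}
A_1\ge aY+10^{-5}\Lambda.
\end{equation}
The second rounding forms a single cluster and has value $A_2=W^+$.

In the third rounding, a vertex $u\in T$ takes label $i$ if $x_u(i)>0.501$, and becomes a singleton if there is no such $i$. The vertices outside $T$ are labelled by the method of Kleinberg and Tardos \cite{KT}: repeatedly choose a uniform label $i$ and a uniform threshold in $[0,1]$, and give label $i$ to each unlabelled $v\notin T$ for which $x_v(i)$ exceeds the threshold. Such a vertex gets label $i$ with probability $x_v(i)$. Vertices with the same label form a cluster. (Combining this method with a single cluster is an idea of Langberg, Rabani and Swamy \cite{LRS}.)

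Let $Q_e$ be the probability that the third rounding satisfies $e$, and let $A_3=\sum_e|w_e|Q_e$. We claim that
\begin{equation}\label{third}
A_3\ge Y-W^+/5-17\Lambda-34\eta W.
\end{equation}
We need a fact about probability vectors $x,x'$ with $\tau=\ip{x}{x'}>\frac12$:
\begin{equation}\label{dom}
\mbox{there is a label $i$ with } x(i)\ge\tau\mbox{ and }x'(i)\ge\tau.
\end{equation}
Indeed, some $x(i)\ge\tau$ and some $x'(j)\ge\tau$. If $i\ne j$, then $\tau\le x(i)(1-x'(j))+(1-x(i))x'(j)<\frac12$, a contradiction. We prove (\ref{third}) by considering four kinds of edges.

(a) \emph{Negative edges.} If $uv$ is violated, both ends took the same label, and (\ref{local}) gives $\rho_{uv}>0.002$. So the edge is loose. Hence $y_e-Q_e\le y_e\cdot{\bf 1}[e\mbox{ is loose}]$.

(b) \emph{Positive edges outside $T$.} Put $o=\sum_j\min\{x_u(j),x_v(j)\}\ge\rho_e$. The first step that labels either end labels both with probability $o/(2-o)$. So $Q_e\ge\rho_e/(2-\rho_e)\ge\rho_e-\frac15$. The last inequality is equivalent to $5\rho_e^2-6\rho_e+2\ge0$, which always holds.

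(c) \emph{Positive edges with one end in $T$.} The outer bundles partition these edges. Consider a nonempty outer bundle $B$ with centre $u$, and suppose that $\ell$ of its edges are loose. Let $\bar x$ be the average of $x_v$ over $B$, and let $\tau=\ip{x_u}{\bar x}$. Then $\sum_{v\in B}\rho_{uv}=|B|\tau+d_B$. If $\tau>0.501$, then by (\ref{dom}) the vertex $u$ takes a label $i$ with $\bar x(i)\ge\tau$, and so $\sum_{v\in B}Q_{uv}\ge|B|\tau$. Otherwise $0.562(|B|-\ell)\le0.501|B|+|d_B|$, which gives $|B|\le17(\ell+|d_B|)$. In both cases
$$\sum_{v\in B}(\rho_{uv}-Q_{uv})\le17(\ell+|d_B|).$$

(d) \emph{Positive edges inside $T$.} For $e=uv$, put $\rho=\rho_e$ and $\tau=\ip{x_u}{x_v}$. We show that
\begin{equation}\label{inner}
\rho-\tfrac15-Q_e\le6(\rho-\tau)+7\cdot{\bf 1}[e\mbox{ is loose}].
\end{equation}
For a loose edge the right side is at least 1, so assume $\rho>0.562$. If $\tau\le0.501$, then $5\rho>2.81>6\tau-\frac15$, which gives (\ref{inner}). If $\tau>0.501$, then by (\ref{dom}) both ends take the same label $i$, and $Q_e=1$. By the inequality of arithmetic and geometric means and (\ref{local}),
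\begin{align*}
\tau&\le x_u(i)x_v(i)+(1-x_u(i))(1-x_v(i))\\
&=\frac{1+(2x_u(i)-1)(2x_v(i)-1)}2\le\frac{1+\rho^2}2.
\end{align*}
Hence $6(\rho-\tau)\ge-3(1-\rho)^2\ge\rho-\frac65$, because $3t^2\le t+\frac15$ for $0\le t\le0.438$. This proves (\ref{inner}). Each edge inside $T$ occurs in two inner bundles, so the terms $6(\rho-\tau)$ sum to $3\sum_{B\ \rm inner}d_B$.

Adding (a)--(d) with the edge weights and applying (\ref{cov}) gives (\ref{third}).

\emph{Conclusion.} From (\ref{third}),
$$\tfrac16A_2+\tfrac56A_3\ge\tfrac56Y-20\Lambda-34\eta W.$$
Take $\kappa=1/(2\cdot10^6+1)$ times this inequality and $1-\kappa$ times (\ref{first}). The terms in $\Lambda$ cancel, leaving
$$\max(A_1,A_2,A_3)\ge\bigl(a+\kappa(\tfrac56-a)\bigr)Y-34\eta W.$$
We have $\frac56-a>0.004$, $Y\ge\OPT-\eta W$ and $W\le2\,\OPT$. So the right side is at least $(\theta+1.5\cdot10^{-9})\OPT$. No clustering has value above $\OPT$. A constant number of repetitions of each rounding therefore reaches $(\theta+10^{-9})\OPT$ with probability at least $\frac34$, and the overall success probability is at least $\frac9{16}$.
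\end{proof}

\subsection{Consequences}

Lemmas \ref{redmax} and \ref{redmin} give our strengthening of Theorem \ref{tan}.

\begin{theorem}\label{main}
Let $\cS$ be any weight set containing $\{-\alpha,0,\beta\}$, and let $\delta,\epsilon>0$ be constants.
\begin{enumerate}
\item Suppose that $\Gamma=O(n^{1-\delta})$ (resp.\ $\beta/\alpha=O(n^{2-\delta})$). A polynomial time $\lambda(n)$-approximation for $\cS$-\MA\ (resp.\ $\cS$-\MD) gives a polynomial time $(\lambda(n^c)+\epsilon)$-approximation for unrestricted weights, where $c$ depends only on $\delta$. The function $\lambda$ is arbitrary and the reduction is deterministic.
\item Suppose only that $\Gamma\le n/(\log n)^{\omega(1)}$ (resp.\ $\beta/\alpha\le n^2/(\log n)^{\omega(1)}$). If the unrestricted problem is $\mathcal{NP}$-hard to approximate within a constant $\lambda+\epsilon$, then the restricted problem has no deterministic polynomial time $\lambda$-approximation unless $\mathcal{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.
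\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\epsilon\le1$ is rational. For the first part take $N=n^c$ with $c=\lceil17/\min(\delta,1)\rceil$. The hypothesis of Lemma \ref{redmax} (resp.\ Lemma \ref{redmin}) holds for all large $n$, and smaller instances are solved by enumeration.

For the second part fix a rational $\gamma>0$ and take $N=2^{\lceil n^\gamma\rceil}$. Then $n\le(\log N)^{1/\gamma}$, so the hypothesis again holds for all large $n$. We obtain a $(\lambda+\epsilon)$-approximation for unrestricted weights in time $2^{O(n^\gamma)}$ times a polynomial in the input length. Since $\gamma$ is arbitrary, the claim follows.
\end{proof}

The next theorem shows that neither exponent can be raised, and that neither bound in the second part can be relaxed to $o(n)$ or $o(n^2)$. These conclusions assume $\mathcal{NP\ne RP}$, and the one about $o(n)$ also assumes the UGC. Recall that both unrestricted problems are APX-hard \cite{CGW}.

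\begin{theorem}\label{limits}
Let $\cS=\{-\alpha,0,\beta\}$.
\begin{enumerate}
\item If $\Gamma=\omega(n)$, then $\cS$-\MA\ has a PTAS. If $\Gamma=O(n)$, it has none unless $\mathcal{P=NP}$.
\item There are absolute constants $\lambda_0<\lambda_1$ with the following properties. If $\alpha/\beta=\Omega(n/\log n)$, then $\cS$-\MA\ has a randomized polynomial time $\lambda_0$-approximation. Under the UGC, unrestricted \MA\ is $\mathcal{NP}$-hard to approximate within $\lambda_1$.
\item If $\beta/\alpha=\Omega(n^2/(\log n)^{1/6})$, then $\cS$-\MD\ has a randomized PTAS. If $\beta/\alpha=\Omega(n^2)$, it can be solved exactly in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
When $\Gamma=\omega(n)$, Lemma \ref{greedy} gives factor $1+o(1)$, and enumeration handles instances of bounded size. The rest of the first part is Lemma \ref{apx}. The second part follows from Lemmas \ref{ug} and \ref{beat}, with $\lambda_0=1/(\theta+10^{-9})$ and any $\lambda_1\in(\lambda_0,1/\theta)$. The third part is Lemma \ref{easymin} with $K=O((\log n)^{1/6})$ and with $K=O(1)$.
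\end{proof}

We have not optimized the constant $10^{-9}$ or the exponent $1/6$, and we do not determine the exact powers of $\log n$ at which the transitions occur. For \MA\ with heavy \emph{positive} edges and ratio between $n/\mathrm{polylog}(n)$ and $O(n)$, we rule out a PTAS but leave the best factor open.

Finally, applying Theorem \ref{main} to the bounds of \cite{CGW} and \cite{GM} gives explicit factors throughout the new range.

\begin{theorem}
Let $\cS$ contain $\{-\alpha,0,\beta\}$ with $\Gamma=O(n^{1-\delta})$ for some $\delta>0$. For every $\epsilon>0$, approximating $\cS$-\MA\ within $80/79-\epsilon$ is $\mathcal{NP}$-hard under deterministic reductions, and approximating it within $1/0.802-\epsilon$ is Unique Games hard.
\end{theorem}

\end{document}
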